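# Spurious Dynamics from Batches of Unpaired Points: The Resolution Limit of Entropic Transport Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beier, Bi, Sarrazin, Schmitzer and Steidl estimate a transfer operator from $N$ batches of $M$ unpaired points by minimizing a pseudo-likelihood over mixtures of entropic transport kernels. They prove $\Gamma$-convergence for a fixed regularization $\varepsilon$ and leave the joint limit $(\varepsilon,N)\to(0,\infty)$ open. We study this limit on the $d$-torus, for growing batches and kernels centred on a grid. The estimator is consistent, even in the weak* sense, if and only if $N\varepsilon^d\to\infty$. At the threshold it converges to a regularized optimal transport plan, which we identify. Below the threshold it converges to the independent coupling if the invariant density is constant. Otherwise it treats this density as a conserved quantity, so it reports invariant sets even when successive states are independent. The threshold is not an information barrier: a signed estimator recovers the spectrum from $\varepsilon^{-d/2}$ batches, up to logarithms, and this order is optimal.

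## 1 Introduction

Let $\pi=p\cdot(\mu\otimes\mu)$ be the law of two consecutive states $(X,Y)$ of a stationary system. Suppose that i.i.d. pairs $(x^i_j,y^i_j)\sim\pi$, $i\le N$, $j\le M$, are drawn, but that we only see the point clouds $\mu_i=\frac1M\sum_j\delta_{x^i_j}$ and $\nu_i=\frac1M\sum_j\delta_{y^i_j}$. Beier et al. [3] estimate $p$ by minimizing

$$J^N_M(q)=-\frac1{MN}\sum_{i=1}^N\sum_{j=1}^M\log\Big(\frac1M\sum_{j'=1}^M q(x^i_{j'},y^i_j)\Big)\tag{1}$$

over transition densities built from entropic transport kernels of width $\sqrt\varepsilon$. They then find coherent sets by spectral analysis of the estimated operator.

**The joint limit.** The convergence theory in [3] keeps $\varepsilon$ fixed, and [3, Section 7] raises the question of the joint limit. A linear smoother with too small a bandwidth is noisy, but its averages against fixed test functions remain correct. One might hope that the minimizer of (1) is equally safe for macroscopic questions. We show that it is not. Write $\rho$ for the Lebesgue density of $\mu$.

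| Regime | Weak limit of the estimator |
|---|---|
| $N\varepsilon^d\to\infty$ | the true law $\pi$ |
| $N\varepsilon^d\to c\in(0,\infty)$ | a regularized transport plan for the cost $-p$ |
| $N\varepsilon^d\to0$, $\rho$ constant | $\mu\otimes\mu$, for every $p$ |
| $N\varepsilon^d\to0$, $\rho$ not constant | every limit point has $\rho(X)=\rho(Y)$ a.s., for every $p$ |

The cause is non-negativity. Below the threshold, the minimizer places its mass on the highest peaks of a Gaussian noise field. The amplitude of this field is proportional to $(\rho(x)\rho(y))^{-1/2}$, and the best coupling for that reward matches equal values of $\rho$.

**Earlier work.** The closest results are those of Bi, Schmitzer and Stier [7]. For a related pseudo-likelihood and a fixed parametric family, they prove rates uniform in $M$ and show that the population functional becomes a squared $L^2$ distance as $M\to\infty$. We need such a quadratic approximation for the empirical functional, on classes of growing dimension and height. For paired data, entropic transfer operators are analysed quantitatively in [6], where no optimization is involved. Detecting dependence from one unpaired batch is studied in [2, 10].

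Pouchol and Verdier [13] explain why EMML solutions are spiky, and Slawski and Hein [14] show that a sign constraint can act as an $\ell^1$ penalty. We determine where the spikes are located on the macroscopic scale. On finite alphabets, (1) is essentially the likelihood of IBM Model 1 [8]. There, rare words are observed to attract too many alignments [12], an effect resembling the last row of the table.

**Outline of the paper.** Section 2 fixes notation. Section 3 specifies the estimator and states the main theorem. Section 4 reduces (1) to a quadratic problem, with one proof deferred to Appendix A. Section 5 proves the theorem. Section 6 compares the threshold with the best possible one, and Section 7 lists open questions.

## 2 Notation

Let $\mathbb X=\mathbb R^d/\mathbb Z^d$ and $\mu=\rho\,\mathrm dx$, with $\rho$ continuous and positive. We write $\mu(f)=\int f\,\mathrm d\mu$, $\mu^N=\frac1N\sum_i\mu_i$ and $\nu^N=\frac1N\sum_i\nu_i$. Norms and inner products of functions refer to $\mu$ or $\mu\otimes\mu$. Set

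$$T_qf=\int q(x,\cdot)f(x)\,\mathrm d\mu(x),\qquad r_q=T_q1,\qquad v(x,y)=(\rho(x)\rho(y))^{-1/2}.$$

We call $q$ *bistochastic* if it is continuous, non-negative and $T_q1=T_q^*1=1$. The true density $p$ is always bistochastic.

Limits are taken along an index $n\to\infty$, on which $N$, $M$ and $K=n^d$ depend. Put $L=\log(KMN)$. For random quantities, limits and the symbols $O,o$ are meant in probability. Constants $c,C>0$ do not depend on $n$. In Section 4, Subsection 5.3 and Appendix A they depend on $p$ only through $\|p\|_\infty$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. This survives union bounds of size polynomial in $KMN$. Our variables are polynomially bounded, so such failures change expectations by less than any power of $1/(KMN)$. We drop these contributions without comment.

Besides Bernstein's inequality and its matrix version [15], we use two tools.

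**(R)** Let $\xi_i$ be independent bounded vectors in $\mathbb R^J$, and let $\phi$ be $\delta$-Lipschitz with $\phi(0)=0$. Symmetrization and contraction [11, Lemma 6.3, Theorem 4.12] and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{|u|_1\le3}\Big|\sum_i\big(\phi(u\cdot\xi_i)-\mathbb E\phi(u\cdot\xi_i)\big)\Big|\le C\delta\sqrt{\log 2J}\;\mathbb E\max_{j\le J}\Big(\sum_i\xi_{ij}^2\Big)^{1/2}.$$

**(Z)** Let $\xi_i$ be independent centred vectors in $\mathbb R^J$ with $|\xi_i|\le A$, and let $s>0$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance exceeds $s$ with probability at most $C_Je^{-c_Js/A}$. This is due to Zaitsev [16]; see [5, (1.1)].

## 3 The estimator and its joint limit

### 3.1 Hypothesis space

In [3, Section 4.3], kernel centres are recommended at a spacing of order $\sqrt\varepsilon$. Accordingly, fix any $\kappa>0$, let $\varepsilon=\kappa^2/n^2$, and use the $K$ centres $k/n$ with $k\in(\mathbb Z/n\mathbb Z)^d$. We give them the weights $\tilde\mu_k=\mu^N(\psi_k)$ and $\tilde\nu_k=\nu^N(\psi_k)$, where

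$$\psi_k(x)=\frac{e^{-\operatorname{dist}(x,k/n)^2/\varepsilon}}{\sum_{k'}e^{-\operatorname{dist}(x,k'/n)^2/\varepsilon}}.$$

These are soft versions of the nearest-neighbour weights of [3, Section 6.3].

The function $\psi_k(x)/\tilde\mu_k$ is a diagonal rescaling of the Gibbs kernel, and it integrates to one against both $\mu^N$ and $\tilde\mu$. It is therefore exactly the entropic transport kernel between them. The constrained hypothesis space of [3] consists of the functions $\sum\xi_{kl}\,\psi_k\otimes\psi_l/(\tilde\mu_k\tilde\nu_l)$ with $\xi\ge0$ and $\sum_l\xi_{kl}=\tilde\mu_k$. Equivalently, it is $S\mathcal W$, where

$$Sw=\sum_{k,l}w_{kl}\,\psi_k\otimes\psi_l,\qquad \mathcal W=\Big\{w\ge0:\ \sum_lw_{kl}\tilde\nu_l=1\text{ for all }k\Big\}.$$

Let $\hat q=S\hat w$ be any measurable minimizer of (1) over this space, and put $\hat T=T_{\hat q}$. The relevant noise level is

$$\tau=K/\sqrt N=\kappa^d(N\varepsilon^d)^{-1/2},\qquad b=1+\tau.$$

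**Assumption 1 (Growing batches).** For large $n$, $\min\{K,\sqrt N,M/b\}\ge L^{100}$.

The exponent is not optimized. For bounded $\tau$, polylogarithmic batch sizes suffice. An example with $\tau\to\infty$ is $N\asymp K^{3/2}$ and $M\asymp K^s$ for any $s>1/4$. We will repeatedly use the consequences

$$\frac KN+\frac{K^2}{NM}\le2bL^{-100},\qquad \frac K{NM}\le L^{-200}.\tag{2}$$

Put $\omega_k=\mu(\psi_k)\asymp1/K$ and $e_k=\psi_k/\omega_k\le CK$. Norms and inner products of arrays indexed by $a=(k,l)$ use the weights $\omega_k\omega_l$. Then $(S^*f)_{kl}=\langle f,e_k\otimes e_l\rangle$. Both $S$ and $S^*$ preserve positivity, constants and means, and $SS^*f\to f$ uniformly for continuous $f$. The entries of $\Gamma_n=S^*S$ and of a covariance matrix $\Sigma_n$ are

$$\Gamma_n(a,a')=\mu(e_k\psi_{k'})\mu(e_l\psi_{l'}),\qquad \Sigma_n(a,a')=K^{-2}\mu(e_ke_{k'})\mu(e_le_{l'}).$$

Since $\psi_k(x)\le Ce^{-\operatorname{dist}(x,k/n)^2/\varepsilon}$, both lie between $0$ and $Ce^{-c|a-a'|^2}$.

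On $\mathbb R^d$, let $\psi(x)=e^{-|x|^2/\kappa^2}/\sum_{j\in\mathbb Z^d}e^{-|x-j|^2/\kappa^2}$ and $\gamma(j)=\int\psi(x)\psi(x-j)\,\mathrm dx$. Then $\Gamma=\gamma\otimes\gamma$ is an even probability vector on $\mathbb Z^{2d}$. Rescaling by $n$ shows that, for fixed $j$ and uniformly in $a$,

$$\Gamma_n(a,a+j)\to\Gamma(j),\qquad \Sigma_n(a,a+j)-v(a/n)^2\,\Gamma(j)\to0.\tag{3}$$

The Fourier symbol of $\gamma$ is $\int_{[0,1]^d}|\sum_j\psi(x+j)e^{\mathrm ij\cdot\theta}|^2\,\mathrm dx$. By Poisson summation, the integrand is positive at $x=0$. Hence the symbols of $\gamma$ and $\Gamma$ are bounded below by some $c>0$.

### 3.2 A cell problem

The limit at the threshold comes from a variational problem over stationary fields, as in stochastic homogenization. Let $(\zeta_j)_{j\in\mathbb Z^{2d}}$ be the centred Gaussian field with covariance $\Gamma(j-j')$. For a square-integrable function $W$ of $\zeta$, let $W_j$ be its shifts and put $\Gamma W=\sum_j\Gamma(j)W_j$. This operator is self-adjoint, fixes constants and satisfies $c\le\Gamma\le1$. For $s\in\mathbb R$ define

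$$W^s=\operatorname*{arg\,min}_{W\ge0}\ \mathbb E\big[\tfrac12W\,\Gamma W-(\zeta_0+s)W\big],\qquad m(s)=\mathbb EW^s.$$

The optimality conditions are

$$V^s:=\Gamma W^s-\zeta_0-s\ge0,\qquad V^sW^s=0.\tag{4}$$

**Lemma 2.** *The map $s\mapsto W^s$ is Lipschitz in $L^2$. For $s>s'$,*

$$0<m(s)-m(s')<s-s',\qquad \mathbb E(\zeta_0+s)_+\le m(s)\le\mathbb E(\zeta_0+s)_+/\Gamma(0).$$

*Proof.* Let $\Delta=W^s-W^{s'}$. By (4),

$$(\mathbb E\Delta)^2+c\operatorname{Var}\Delta\le\mathbb E[\Delta\,\Gamma\Delta]\le(s-s')\,\mathbb E\Delta.$$

This gives the Lipschitz property and $0\le\mathbb E\Delta\le s-s'$. In either case of equality, $\Delta$ is constant. If $\Delta=0$, then $V^{s'}>0$, so $W^{s'}=0$ and $\zeta_0+s'\le0$ a.s. If $\Delta=s-s'$, then $W^s>0$, so $V^s=0$ and $\zeta_0+s\ge0$ a.s. Both are impossible. Finally, (4) implies $\Gamma(0)W^s\le(\zeta_0+s)_+\le\Gamma W^s$. ∎

For $0<\lambda<\infty$, let $m_\lambda(u)=\lambda v\,m\big(u/(\lambda v)\big)$. This function depends on $(x,y)$ through $v$.

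**Proposition 3 (Distorted density).** *There is a unique bistochastic function of the form*

$$p_\lambda=m_\lambda(p+\alpha\oplus\beta),\qquad\alpha,\beta\in\mathcal C(\mathbb X).$$

*For each $\lambda$, at most one $p$ satisfies $p_\lambda=p$. If $\rho\equiv1$, it is $p\equiv1$.*

Thus $p_\lambda$ solves the optimality system of a transport problem with cost $-p$, regularized by a primitive of $m_\lambda^{-1}$. The existence proof follows the usual argument for convex regularizers; see [9].

*Proof.* We maximize

$$\mathcal D(\alpha,\beta)=\mu(\alpha)+\mu(\beta)-\iint\int_{-\infty}^{p+\alpha\oplus\beta}m_\lambda(u)\,\mathrm du\,\mathrm d\mu\,\mathrm d\mu.$$

For given $\beta$, the best $\alpha$ is the continuous function $\beta^\sharp$ that solves $\int m_\lambda(p+\beta^\sharp\oplus\beta)\,\mathrm d\mu(y)=1$ at each $x$. Define $\alpha^\sharp$ symmetrically. Since $m_\lambda(u)\ge u$, and $m_\lambda(u)\to0$ uniformly as $u\to-\infty$,

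$$-\max\beta-C\le\beta^\sharp\le-\mu(\beta).$$

Take a maximizing sequence normalized by $\mu(\beta)=0$. Replace $\alpha$ by $\beta^\sharp\le0$, and note that then $\mu(\alpha)\ge\mathcal D\ge-C$. Next replace $\beta$ by $\alpha^\sharp$, which is uniformly bounded. Two further replacements give bounded and equicontinuous sequences, because $m_\lambda$ is jointly continuous and strictly increasing. Arzelà–Ascoli yields a maximizer, and it satisfies both marginal equations.

The difference of two bistochastic functions is orthogonal to every $\alpha\oplus\beta$. Strict monotonicity of $m_\lambda$ therefore gives uniqueness. If $p_\lambda=p$, then $m_\lambda^{-1}(p)-p$ has the form $\alpha\oplus\beta$. By Lemma 2, $u\mapsto m_\lambda^{-1}(u)-u$ is strictly increasing, so the same argument allows at most one such $p$. For constant $v$, the density $p\equiv1$ is one. ∎

### 3.3 The three regimes

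**Theorem 4 (Joint limit).** *Let Assumption 1 hold and let $\tau\to\lambda\in[0,\infty]$.*

*i) If $\lambda=0$, then $\|\hat q-p\|_1\to0$.*

*ii) If $0<\lambda<\infty$, then $\|\hat Tf-T_{p_\lambda}f\|_1\to0$ for every bounded Borel $f$.*

*iii) If $\lambda=\infty$, then $\|\hat Tf-f\|_1\to0$ for every $f=F\circ\rho$ with $F$ bounded and Borel.*

*iv) If $\lambda=\infty$ and $\rho\equiv1$, then $\|\hat Tf-\mu(f)\|_1\to0$ for every bounded Borel $f$. Here $p$ and $f$ may depend on $n$, provided they stay uniformly bounded.*

*Parts ii)–iv) also hold for the adjoint operators, with convergence in $L^2(\mu)$.*

**Corollary 5 (Sharp threshold and spurious invariant sets).** *Let Assumption 1 hold.*

*i) The convergence $\hat q\cdot(\mu\otimes\mu)\to\pi$ holds weak\* in probability for every $p$ if and only if $N\varepsilon^d\to\infty$. If $\rho\equiv1$, this condition is necessary for each single $p\not\equiv1$.*

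*ii) Let $N\varepsilon^d\to0$ and let $\rho$ be non-constant. Then, for every $p$, each set $A=\{\rho>s\}$ satisfies $\|\hat T1_A-1_A\|_1\to0$. For each fixed $j$, the $j$-th singular value of $\hat T$ is at least $1-o(1)$.*

*Proof.* i) Sufficiency is Theorem 4 i). Otherwise, pass to a subsequence with $\tau\to\lambda>0$. For finite $\lambda$, use part ii) and Proposition 3. For $\lambda=\infty$, use part iv) if $\rho\equiv1$, and otherwise part iii) with $p\equiv1$ and $f=\rho$.

ii) The first claim is part iii). The range of $\rho$ is a non-degenerate interval, so the functions $F\circ\rho$ span an infinite-dimensional subspace of $L^2(\mu)$. On any fixed $j$-dimensional subspace of it, $\hat T^*$ converges to the identity. Apply the min–max principle. ∎

## 4 Quadratic approximation of the inference functional

Assumption 1 is in force in Sections 4 and 5. Since (1) ignores the pairing, we may label the points by their true pairs.

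### 4.1 The noise field

Let $\varphi(t)=t-1-\log t$, $t^i_w(y)=\mu_i(Sw(\cdot,y))$ and $U^i_k=(\mu_i-\mu^N)(e_k)$. Define

$$H_{kl}=\frac MN\sum_iU^i_k\,\nu_i(e_l),\qquad R(w)=\frac1N\sum_{i,j}\varphi\big(t^i_w(y^i_j)\big).$$

For $w\in\mathcal W$ we have $(\mu^N\otimes\nu^N)(Sw)=1$. This gives the exact identity

$$MJ^N_M(Sw)=R(w)-\langle H,w\rangle.\tag{5}$$

By Bernstein's inequality, w.o.p. for all $i$ and $k$,

$$|\mu_i(e_k)-1|\le CL^2\Big(\sqrt{\tfrac KM}+\tfrac KM\Big),\qquad|\mu^N(e_k)-1|\le CL\sqrt{\tfrac K{NM}},\tag{6}$$

and likewise for $\nu_i$ and $\nu^N$. Hence, w.o.p. and for all $w\in\mathcal W$,

$$\|T^*_{Sw}1-1\|_\infty\le CL^{-99},\qquad\|w\|_1\le2.\tag{7}$$

Let $\mathcal F$ be generated by all $x^i_j$, and set $Z=(H-\mathbb E[H|\mathcal F])/\tau$.

**Lemma 6 (Gaussian approximation).** *W.o.p.,*

$$\|H+1-S^*p-\tau Z\|_\infty\le\tau L^{-40},\qquad\|Z\|_\infty\le L.$$

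*Any fixed number of entries of $Z$ can be coupled, w.o.p. within distance $L^{-20}$, with the same entries of a centred Gaussian array $Z'$ of covariance $\Sigma_n$. This holds uniformly in the choice of entries.*

*Proof.* Let $0\le g\le G$ with $\mu(g)=1$ and $G\le CK$. Put $A_i=\sqrt M(\mu_i(e_k)-1)$ and $A_i'=\sqrt M(\mu_i(g)-1)$. Then $\mathbb EA_iA_i'=\mu(e_kg)-1$ and $\mathbb EA_i^2\le CK$.

W.o.p., $|A'_i|\le G':=CL^2(\sqrt G+G/\sqrt M)$, and $|A_i|\le L^{-2}\sqrt{KN}$ by (6) and (2). Truncate at these levels and apply Bernstein's inequality to $\frac1N\sum_iA_iA_i'$. The product of the two empirical means is at most $CL\sqrt{K/N}\,G'$ by (6). Thus, w.o.p.,

$$\Big|\frac MN\sum_iU^i_k\,\mu_i(g)-\mu(e_kg)+1\Big|\le CL\sqrt{K/N}\,G'.\tag{8}$$

Take $g=\bar e_l:=T_p^*e_l\le\|p\|_\infty$. The left side is then $|\mathbb E[H_{kl}|\mathcal F]+1-(S^*p)_{kl}|$, and the right side is at most $CL^3\tau/\sqrt K$. This proves the first bound. Taking $g=e_{k'}$ gives

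$$\frac M{NK}\sum_iU^i_kU^i_{k'}=\frac{\mu(e_ke_{k'})}K+O(L^{-97}).\tag{9}$$

Given $\mathcal F$,

$$Z_{kl}=\frac1{K\sqrt N}\sum_{i,j}U^i_k\big(e_l(y^i_j)-\bar e_l(x^i_j)\big)$$

is a sum of independent centred terms. By (6) they are bounded by $CL^{-98}$. The conditional covariance of $Z_{kl}$ and $Z_{k'l'}$ is $\frac M{NK}\sum_iU^i_kU^i_{k'}\mu_i(h)$, where

$$h(x)=K^{-1}\operatorname{Cov}\big(e_l(Y),e_{l'}(Y)\mid X=x\big).$$

We have $|h|\le C$ and $\mu(h)=K^{-1}\mu(e_le_{l'})+O(1/K)$. Also, $|\mu_i(h)-\mu(h)|\le L^{-49}$ w.o.p. By (9) and Cauchy–Schwarz, the covariance is $\Sigma_n(a,a')+O(L^{-49})$ w.o.p.

Apply (Z) conditionally on $\mathcal F$ with $s=L^{-90}$. Then change the covariance to $\Sigma_n$, using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. This moves the Gaussian vector by at most $L^{-23}$ w.o.p. The coupling follows, and a union bound gives $\|Z\|_\infty\le L$. ∎

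### 4.2 Locating the minimizers

Set $B=bL^4$. The functional $R$ is close to $\frac12\|Sw\|_2^2-\frac12$ only for densities of moderate height. We have no such bound on $\hat q$, so we state the lower bound in dual form.

**Proposition 7 (Quadratic bounds).** *With probability tending to one, the following hold simultaneously for all $w\in\mathcal W$ and $q=Sw$.*

*i) For every measurable $h$ with $0\le h\le B$ and $\|h\|_1\le L$,*

$$R(w)\ge\langle q,h\rangle-\tfrac12\|h\|_2^2-\tfrac12+B\|r_q-1\|_1-bL^{-2}.$$

*ii) If $L^{-4}\le w\le B$ and $\sum_k\omega_kw_{kl}=1$ for all $l$, then*

$$R(w)\le\tfrac12\|q\|_2^2-\tfrac12+bL^{-2}.$$

The proof is in Appendix A. To produce feasible competitors, we adapt the rounding scheme of [1]. Define the marginal error

$$\eta(w)=\sum_k\omega_k\Big|\sum_l\omega_lw_{kl}-1\Big|+\sum_l\omega_l\Big|\sum_k\omega_kw_{kl}-1\Big|.$$

**Lemma 8 (Rounding).** *Assume (6). Let $0\le w\le B/2$ and $\eta(w)\le1/4$, and put $\theta=L^{-3}+\sqrt{\eta(w)}$. There is $w^*=w-w^-+w^+\in\mathcal W$ that satisfies the hypotheses of Proposition 7 ii), with*

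$$0\le w^-\le w,\qquad w^+\ge0,\qquad\|w^-\|_1+\|w^+\|_2\le C\theta.$$

*Proof.* Scale down the rows with $\sum_l\tilde\nu_lw_{kl}>1$ until this sum is one. Then do the same for the columns with $\sum_k\omega_kw_{kl}>1$. The result $w'$ satisfies $\|w-w'\|_1\le C\theta^2$.

The row and column deficits $\Delta_k,\Delta'_l$ of $(1-\theta)w'$ lie in $[\theta,1]$. They have the common mean

$$\bar\Delta=\sum_k\omega_k\Delta_k=\sum_l\tilde\nu_l\Delta'_l\in[\theta,\theta+C\theta^2].$$

Their mean squares are at most $2\theta^2+2(\bar\Delta-\theta)\le C\theta^2$. Set $w^-=w-(1-\theta)w'$ and $w^+=\Delta\otimes\Delta'/\bar\Delta$. Both marginal constraints now hold, $\|w^+\|_2\le C\theta$, and $c\theta\le w^+\le1/\theta$. ∎

The next lemma says that an approximate solution of the optimality conditions locates every minimizer. The parameter $\sigma$ is the typical height of a non-zero entry.

**Lemma 9 (Certificate).** *Let $\sigma\ge\max\{1,b/L\}$ and $\alpha,\beta\in\mathcal C(\mathbb X)$ be deterministic. Let $D$ and $w\ge0$ be random arrays. All of these may depend on $n$. Suppose that:*

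*a) $\alpha,\beta,D,w$ are $O(bL)$ in supremum norm, and $\|H+1+S^*(\alpha\oplus\beta)-D\|_\infty=o(\sigma)$;*

*b) $\|w\|_2^2=O(\sigma)$, $\|1_{w>0}\|_1=O(1/\sigma)$ and $\|D_+\|_1=O(1)$;*

*c) $\|(D-\Gamma_nw)_+\|_2^2+|\langle w,\Gamma_nw-D\rangle|=o(\sigma)$;*

*d) either $\eta(w)=O(L^{-6})$, or else $\sigma=1$, $\eta(w)=o(1)$ and $\|D\|_4=O(1)$.*

*Then $\|\hat q-Sw\|_1\to0$.*

*Proof.* Let $q=Sw$ and $\mathcal E(w')=MJ^N_M(Sw')-\frac12-\mu(\alpha)-\mu(\beta)$. By (5), (7) and a), uniformly over $w'\in\mathcal W$,

$$\mathcal E(w')=R(w')+\tfrac12-\langle D,w'\rangle+O(bL)\,\|r_{Sw'}-1\|_1+o(\sigma).\tag{10}$$

Take $w^*$ from Lemma 8, so that $\|Sw^*\|_2\le\|q\|_2+C\theta$. We claim that $\langle D,w^*-w\rangle=o(\sigma)$. In the first case of d), it is $O(bL\cdot L^{-3})$. In the second, Hölder's inequality bounds it by

$$\|D\|_4\|w^-\|_1^{1/2}\|w\|_2^{1/2}+\|D\|_2\|w^+\|_2=o(1).$$

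Proposition 7 ii) and c) now give

$$\mathcal E(\hat w)\le\mathcal E(w^*)\le\tfrac12\|q\|_2^2-\langle D,w\rangle+o(\sigma)=-\tfrac12\|q\|_2^2+o(\sigma).$$

For the reverse bound, let $u_a=\big((D-\Gamma_nw)_a\big)_+/\Gamma_n(a,a)$. The entries of $\Gamma_n$ are non-negative, so $D\le\Gamma_n(w+u)$ and hence $\langle D,\hat w\rangle\le\langle\hat q,q+Su\rangle$. Put

$$g=(q-\hat q)_+,\qquad h=q-g+Su.$$

By a) and b), $h$ is admissible in Proposition 7 i). By c), $\|Su\|_2^2=o(\sigma)$. The term $B\|r_{\hat q}-1\|_1$ absorbs the corresponding error in (10). Therefore

$$\mathcal E(\hat w)\ge-\langle\hat q,g\rangle-\tfrac12\|q-g\|_2^2-o(\sigma)=-\tfrac12\|q\|_2^2+\tfrac12\|g\|_2^2-o(\sigma).$$

It follows that $\|g\|_2^2=o(\sigma)$.

Fix $A>0$. Let $E$ be the union of the balls of radius $A/n$ around the points $a/n$ with $w_a>0$. Its measure is $O(1/\sigma)$, so $\int_Eg=o(1)$ by Cauchy–Schwarz. Also $\int_{E^c}g\le\int_{E^c}q\le Ce^{-cA^2}$. Letting $A\to\infty$ shows $\|g\|_1\to0$. Since $q$ and $\hat q$ both have mass $1+o(1)$, the claim follows. ∎

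## 5 Proof of Theorem 4

By (7), $\|\hat T^*f\|_\infty\le2\|f\|_\infty$ w.o.p. So for the adjoints, convergence in $L^1$ implies convergence in $L^2$.

For a random array $w$ and a bistochastic $g$, let $\operatorname{dev}(w,g)$ be the supremum of

$$\mathbb E\Big|\sum_l\omega_lf_l\,(w-S^*g)_{kl}\Big|^2$$

over all $k$ and all deterministic $|f_l|\le1$, and of the same expression with rows and columns exchanged. Then

$$\mathbb E\,\eta(w)\le2\sqrt{\operatorname{dev}(w,g)},\qquad \mathbb E\|(T_{Sw}-T_{SS^*g})f\|_1\le\|f\|_\infty\sqrt{\operatorname{dev}(w,g)},\tag{11}$$

and the second bound also holds for the adjoints.

### 5.1 Bounded noise

*Part i).* Apply Lemma 9 with $\sigma=1$, $\alpha=\beta=0$, $w=S^*p$ and $D=S^*p+\tau Z$. Conditions a) and b) follow from Lemma 6. Moreover, $\eta(w)=0$ and $\|\Gamma_nw-D\|_2\le\|SS^*p-p\|_2+\tau\|Z\|_2\to0$. Thus $\|\hat q-SS^*p\|_1\to0$.

*Part ii).* Take $\alpha,\beta$ from Proposition 3, and put

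$$\sigma=1,\qquad D=S^*(p+\alpha\oplus\beta)+\tau Z,\qquad s(x,y)=\frac{p+\alpha\oplus\beta}{\lambda v}.$$

Fix $\epsilon_0\in(0,1)$. There is a bounded continuous function $\Phi(s,\zeta)\ge0$, depending on finitely many coordinates of $\zeta$, such that $\|\Phi(s,\zeta)-W^s\|_{L^2}\le\epsilon_0$ throughout the range of $s$. To obtain it, approximate $W^s$ at finitely many values of $s$ and interpolate, using Lemma 2. With $v_a=v(a/n)$, define

$$w_a=\lambda v_a\,\Phi\big(s(a/n),(Z_{a+j}/v_a)_j\big).$$

Suppose $a/n\to(x,y)$. By Lemma 6 and (3), the field $(Z_{a+j}/v_a)_j$ converges to $\zeta$ in finite-dimensional distributions, and all its moments stay bounded. Two such fields become independent when $|a-a'|\to\infty$. The tails of $\Gamma_n$ are uniformly summable, so

$$\big(w_a,(\Gamma_nw)_a,D_a\big)\Longrightarrow\lambda v\,(W,\Gamma W,\zeta_0+s),\qquad W=\Phi(s,\zeta),$$

with $v$ and $s$ evaluated at $(x,y)$. By compactness of the torus, the resulting moment bounds are uniform in $a$. Using (4) and $\lambda v\,m(s)=p_\lambda$, we get

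$$\limsup_{n}\Big(\mathbb E\|(D-\Gamma_nw)_+\|_2^2+\mathbb E\langle w,|\Gamma_nw-D|\rangle+\operatorname{dev}(w,p_\lambda)\Big)\le C\epsilon_0.$$

For the last term, note that pairs with $|a-a'|\le\sqrt n$ form a vanishing fraction of the pairs in a row or column.

Also, $\limsup_n\mathbb E(\|w\|_2^2+\|D\|_4^4)\le C$, uniformly in $\epsilon_0$. Now let $\epsilon_0\to0$ sufficiently slowly with $n$, keeping $\|w\|_\infty\le L$. Lemma 9 applies, and (11) finishes the proof.

### 5.2 Large noise: a conserved quantity appears

Let $\tau\to\infty$. We first record an estimate used in both remaining parts.

For levels $z_a\asymp\sqrt{\log\tau}$ and $s\in\{0,1,2,4\}$, let $X_a=(Z_a-z_a)_+^s$. For $s=0$ this means the indicator of $Z_a>z_a$. Define $X'_a$ from $Z'_a$ in the same way. Gaussian tail asymptotics give

$$\mathbb EX_a'\asymp z_a^{-s}\,\mathbb P(Z'_a>z_a),$$

and the logarithmic derivative of $\mathbb EX'_a$ with respect to $z_a$ is $O(z_a)=O(L)$. By Lemma 6, therefore, $\mathbb EX_a=(1+O(L^{-19}))\,\mathbb EX'_a$.

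For each $a$, all but at most $L$ indices $a'$ satisfy $\Sigma_n(a,a')\le L^{-44}$. For these, $(Z_a,Z_{a'})$ can be coupled w.o.p. within $2L^{-20}$ with two independent Gaussians. Hence

$$\mathbb EX_aX_{a'}=(1+O(L^{-19}))\,\mathbb EX_a'\,\mathbb EX'_{a'}.$$

Consequently, if $g$ is a fixed bistochastic function and $w_a=(S^*g)_aX_a/\mathbb EX'_a$ satisfies $\max_a\mathbb Ew_a^2\le C\tau$, then

$$\operatorname{dev}(w,g)\le CL^{-19}+CL\tau/K\le CL^{-19}.\tag{12}$$

*Part iii).* Choose $z_a$ with $\mathbb P(Z'_a>z_a)=1/\tau$, and put $z=\sqrt{2\Gamma(0)\log\tau}$. By (3), $z_a=(1+o(1))\,z\,(S^*v)_a$ uniformly in $a$.

For a lower bound, let $u_a=\tau(Z_a-z_a)_+/\Gamma_n(a,a)$. Then $\|u\|_\infty=O(\tau L)$, $\|u\|_1=O(1)$ and $\|u\|_2^2=O(\tau)$. Moreover,

$$H\le\tau z\,S^*v+\Gamma_nu+o(\tau z).$$

Identity (5) and Proposition 7 i) with $h=Su$ give

$$MJ^N_M(\hat q)\ge-\tau z\langle v,\hat q\rangle+B\|r_{\hat q}-1\|_1-o(\tau z).\tag{13}$$

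For an upper bound, fix a bistochastic $g$ and let $w_a=\tau(S^*g)_a1_{Z_a>z_a}$. Then $\|w\|_2^2=O(\tau)$. By (12), $\eta(w)=O(L^{-9})$ and $\langle S^*v,w\rangle\to\langle v,g\rangle$. Hence $\langle H,w\rangle\ge\tau z\langle v,g\rangle-o(\tau z)$. Rounding changes this by $O(bL\cdot L^{-3})$. Proposition 7 ii) thus gives

$$MJ^N_M(\hat q)\le MJ^N_M(Sw^*)\le-\tau z\langle v,g\rangle+o(\tau z).\tag{14}$$

Since $B/(\tau z)\to\infty$, (13) and (14) imply

$$\|r_{\hat q}-1\|_1\to0,\qquad\langle v,\hat q\rangle\ge\langle v,g\rangle-o(1).$$

Take $g=\sum_k\psi_k\otimes e_k$, built from a fixed but arbitrarily fine grid. Then $\langle v,g\rangle$ is arbitrarily close to $\mu(1/\rho)=1$. Both marginals of $\hat q$ tend to $1$ in $L^1$, so

$$0\le\iint\big(\rho(x)^{-1/2}-\rho(y)^{-1/2}\big)^2\,\hat q\,\mathrm d\mu\,\mathrm d\mu=2-2\langle v,\hat q\rangle+o(1)\to0.$$

For continuous $F$ and $f=F\circ\rho$, it follows that $\iint|f(x)-f(y)|\,\hat q\to0$. Convergence of the marginals extends this to bounded Borel $F$, by approximation in $L^1(\rho_\#\mu)$. This proves the claim for $\hat T$ and $\hat T^*$.

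### 5.3 Large noise: collapse to independence

*Part iv).* For $\rho\equiv1$ we have $\Sigma_n=\Gamma_n$, with a constant diagonal entry $g_n\to\Gamma(0)$. Choose $z$ such that $\tau\,\mathbb E(Z'_a-z)_+=g_n$. Then $z\asymp\sqrt{\log\tau}$. Put

$$\sigma=\tau/z,\qquad\alpha=-\tau z,\qquad\beta=0,\qquad D=\tau(Z-z),\qquad w=D_+/g_n.$$

We check the conditions of Lemma 9. Since $\sigma\to\infty$, the signal $S^*p$ is $o(\sigma)$, and Lemma 6 gives a). The estimates of Subsection 5.2 give $\mathbb E(Z_a-z)_+^s\asymp z^{-s}/\sigma$, which implies b). Condition d) follows from (11) and (12) with $g=1$.

For c), we have $\Gamma_nw\ge g_nw\ge D$ and

$$\langle w,\Gamma_nw-D\rangle=K^{-2}\sum_{a\ne a'}\Gamma_n(a,a')\,w_aw_{a'}.$$

The lower bound on the symbol gives $\Gamma(j)\le\Gamma(0)-c$ for $j\ne0$. So the correlations of distinct entries of $Z'$ stay bounded away from one. Uniformly in $a\ne a'$,

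$$\mathbb P(Z_a>z,\,Z_{a'}>z)\le\mathbb P(Z_a+Z_{a'}>2z)=o(1/\sigma).$$

Hölder's inequality now yields

$$\mathbb Ew_aw_{a'}\le C\tau^2\,(z^{-4}/\sigma)^{1/2}\,o(\sigma^{-1/2})=o(\sigma).$$

This proves c). Hence $\|\hat q-Sw\|_1\to0$, and (11) gives the claim. Only $\|p\|_\infty$ and $\|f\|_\infty$ entered the argument. ∎

## 6 The optimal number of batches

For a fixed $p$, one can avoid these effects by increasing $\varepsilon$. This is no remedy when the dynamics has structure at the scale $\sqrt\varepsilon$.

Let $\rho\equiv1$ be known, and let $\mathcal P_n$ be the set of bistochastic densities $Sw$ with $0\le w\le2$. These belong to the population version of the hypothesis space. By (3) and the bound on the symbol,

$$\Big\|\sum_ku_k\psi_k\Big\|_2^2\ge\frac cK\sum_ku_k^2\tag{15}$$

for large $n$, so $\Gamma_n$ is invertible. Dropping the sign constraint from the quadratic approximation leads to

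$$\check q=S\,\Gamma_n^{-1}(H+1).$$

This is a moment estimator of the kind used for aggregate data in [4].

**Proposition 10.** *Measure the error in the operator norm of $L^2(\mu)$.*

*i) Under Assumption 1, $T_{\check q}$ is uniformly consistent over $\mathcal P_n$ if $N/(KL^5)\to\infty$.*

*ii) If $N=o(K)$, no estimator is uniformly consistent over $\mathcal P_n$, whatever $M$ is.*

*iii) Under Assumption 1, $\hat T$ is not uniformly consistent over $\mathcal P_n$ if $N=o(K^2)$.*

*Proof.* i) Take an orthonormal basis of $\operatorname{span}(\psi_k)$. Let $A_i$ and $A_i'$ be the vectors of integrals of this basis against $\sqrt M(\mu_i-\mu)$ and $\sqrt M(\nu_i-\mu)$. The matrix of $T_{\check q}-T_p$ is

$$\frac1N\sum_i\big(A_i'A_i^{\mathsf T}-\mathbb EA'_iA_i^{\mathsf T}\big)-\bar A'\bar A^{\mathsf T},$$

where bars denote averages over $i$. Both vectors are centred with covariance at most the identity, so the last term is $O(K/N)$. By (15) and (6), w.o.p.

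$$|A_i|^2\le\frac{CM}K\sum_k(\mu_i(e_k)-1)^2\le CKL^4.$$

For $M<K$, the last step bounds the average over $k$ by $\max_k\mu_i(e_k)$. The same estimate holds for $A'_i$.

After truncation, each summand has norm and matrix variance at most $CKL^4$. The matrix Bernstein inequality [15, Theorem 1.6] bounds the probability that their average exceeds $s\in(0,1]$ in norm by $2K\exp(-cNs^2/(KL^4))$. This tends to zero for fixed $s$.

ii) Draw independent uniform signs $s_k$ with average $\bar s$. Put $f=\sum_k(s_k-\bar s)\psi_k$ and $p=1+\frac14f\otimes f\in\mathcal P_n$. By (15), $\|T_p-T_1\|=\|f\|_2^2/4\ge c$ with probability tending to one.

We use a rank-one case of the second-moment formula of Bai and Hsing [2]. Averaging over pairings, the likelihood ratio of one batch against $p\equiv1$ is

$$\sum_{j=0}^M4^{-j}\binom Mj^{-1}E_j(f(\boldsymbol x))\,E_j(f(\boldsymbol y)),$$

where $E_j$ is the $j$-th elementary symmetric polynomial. For two choices $f,f'$, these ratios have inner product

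$$\sum_{j\le M}\big(\langle f,f'\rangle^2/16\big)^j\le e^{\langle f,f'\rangle^2/8}.$$

Given $f'$, the variable $\langle f,f'\rangle=\sum_ks_k\,\mu(\psi_kf')$ is sub-Gaussian with variance proxy $4/K$. So the $\chi^2$-divergence of the mixture over signs from the null is at most $(1-N/K)^{-1/2}-1\to0$. A uniformly consistent estimator would distinguish the two, which is impossible.

iii) Take the same $p$ with deterministic signs satisfying $|\bar s|\le1/2$. Then $\|T_p^*f\|_2\ge c$, whereas $\|\hat T^*f\|_2\to0$ by Theorem 4 iv). ∎

Up to logarithms, the minimizer of (1) thus needs at least the square of the optimal number of batches.

## 7 Conclusion and outlook

In our setting, the convergence theory of [3] extends to vanishing $\varepsilon$ exactly when $N\varepsilon^d\to\infty$. Beyond this point the error is a macroscopic bias, and it can look like perfect metastability.

Several questions remain open:

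- Our proofs need growing batches, grid centres and the soft weights of Subsection 3.1. They do not cover a fixed $M\ge2$.
- For non-constant $\rho$ and $\tau\to\infty$, we have not identified the motion within level sets of $\rho$.
- In Theorem 4 iv), singular vectors belonging to vanishing singular values may still carry information about $p$.
- We do not know whether the exact permutation likelihood of [3] has the same threshold.

## Appendix A. Proof of Proposition 7

Let $\delta=L^8\sqrt{b/M}\le L^{-42}$. Define the Huber function

$$\phi(s)=\sup_{|u|\le\delta}(us-u^2/2).$$

It is convex and $\delta$-Lipschitz, with $\phi(s)\le s^2/2$. Comparing derivatives shows that $\varphi(1+s)\ge\phi(s)/(1+\delta)$. Set

$$R_\phi(w)=\frac1N\sum_{i,j}\phi\big(t^i_w(y^i_j)-1\big),\qquad G(f)=\frac MN\sum_i\phi(\mu_i(f)-1).$$

*Step 1: averaging over the points $y^i_j$.* We have

$$t^i_w(y)=\sum_{k,l}\omega_k\omega_lw_{kl}\,\mu_i(e_k)\,e_l(y).$$

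By (6) and Lemma 6, w.o.p. $\mu_i(e_k)e_l\le CL^2K(1+K/M)$ and

$$\sum_{i,j}\mu_i(e_k)e_l(y^i_j)=NH_{kl}+NM\mu^N(e_k)\nu^N(e_l)\le CNM.$$

Apply (R) conditionally on $\mathcal F$, with one extra coordinate for the constant $-1$. By (2),

$$\mathbb E\sup_{\|w\|_1\le2}\big|R_\phi(w)-\mathbb E[R_\phi(w)|\mathcal F]\big|\le C\delta L^{3/2}\sqrt{\frac{MK+K^2}N}\le CbL^{-40}.$$

The conditional expectation equals

$$\int\frac MN\sum_i\mu_i(p(\cdot,y))\,\phi(t^i_w(y)-1)\,\mathrm d\mu(y).$$

For each $y$, w.o.p. all the weights $\mu_i(p(\cdot,y))$ are $1+O(L^{-49})$. By Fubini's theorem, the exceptional $y$ have measure at most $Ce^{-cL^2}$ w.o.p. So, with probability tending to one and for all $w\in\mathcal W$,

$$R_\phi(w)=(1+O(L^{-49}))\int G(q(\cdot,y))\,\mathrm d\mu(y)+O(bL^{-30}).\tag{16}$$

*Step 2: averaging over batches.* Each $q(\cdot,y)$ has the form $f=\sum_ku_ke_k$ with $u\ge0$. Write $r=\mu(f)=\sum_ku_k$, and suppose $|r-1|\le\delta$. Then

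$$\mu_i(f)-1=(r-1)+\sum_ku_k(\mu_i(e_k)-1).$$

By (6) and (9), $\sum_i(\mu_i(e_k)-1)^2\le CNK/M$ w.o.p. Apply (R) with an extra coordinate equal to $\delta$. The expected supremum of $|G(f)-\mathbb EG(f)|$ over these $f$ is at most

$$C\sqrt L\,\Big(M\delta^2/\sqrt N+\delta\sqrt{MK/N}\Big)\le CbL^{-40}.$$

Hence, with probability tending to one,

$$|G(f)-\mathbb EG(f)|\le bL^{-30}\quad\text{for all such }f.\tag{17}$$

*Step 3: the lower bound.* We claim that, for every $f=\sum_ku_ke_k$ with $u\ge0$ and every $0\le g\le B$ with $\mu(g)\le L^8$,

$$G(f)\ge\mu(fg)-\tfrac12\mu(g^2)-\tfrac12+3B|r-1|-CbL^{-30}.\tag{18}$$

First let $|r-1|>\delta$, so that $r\le2|r-1|/\delta$. By (6) and (2),

$$|\mu^N(f)-r|\le CL^{-57}\delta r\le|r-1|/2.$$

Jensen's inequality gives $G(f)\ge M\delta|r-1|/8$. The right side of (18) is at most $5B|r-1|/\delta$. Since $M\delta^2=bL^{16}\ge40B$, the claim holds.

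Now let $|r-1|\le\delta$. For deterministic $f$ and $g$, put

$$V=(\mu_1-\mu)(g)+4B\operatorname{sign}(r-1)/M.$$

Since $\mu(g^2)\le bL^{12}$, Bernstein's inequality gives $|V|\le\delta$ w.o.p. Insert $V$ into the supremum defining $\phi$. Up to a negligible error,

$$\mathbb EG(f)\ge\operatorname{Cov}_\mu(f,g)-\tfrac12\operatorname{Var}_\mu(g)+4B|r-1|-8B^2/M.$$

Here $B^2/M\le bL^{-92}$, and $-r\mu(g)+\frac12\mu(g)^2\ge-\frac12-B|r-1|$. These bounds are deterministic and uniform in $f$ and $g$. Together with (17), they prove (18) for all $f,g$ simultaneously.

Apply (18) with $f=q(\cdot,y)$. Take $g=h(\cdot,y)$ if $r_h(y)\le L^8$, and $g=0$ otherwise. The latter $y$ have measure at most $L^{-7}$, so they contribute at most $B(L^{-7}+\|r_q-1\|_1)$ to $\langle q,h\rangle$. Therefore

$$\int G(q(\cdot,y))\,\mathrm d\mu(y)\ge\langle q,h\rangle-\tfrac12\|h\|_2^2-\tfrac12+2B\|r_q-1\|_1-CbL^{-3}.$$

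The right side is at most $CB$, so the factors $1+O(L^{-49})$ and $1/(1+\delta)$ cost at most $CbL^{-38}$. With (16), this proves part i).

*Step 4: the upper bound.* Under the hypotheses of part ii), $r_q\equiv1$ and $\|q\|_2^2\le B$. For $\mu(f)=1$ we have $\mathbb EG(f)\le\frac12\operatorname{Var}_\mu f$. Hence (16) and (17) give

$$R_\phi(w)\le\tfrac12\|q\|_2^2-\tfrac12+CbL^{-30}.$$

Define the convex function $\chi(s)=u^2/(1+u)$, where $u=(|s|-\delta/2)_+$. For $1+s\ge L^{-4}$,

$$\varphi(1+s)\le(1+C\delta)\,\phi(s)+CL\,\chi(s).$$

Since $t^i_w\ge L^{-4}$, it remains to bound the contribution of $\chi$.

Let $\ell=\lfloor1/(B\max_k\omega_k)\rfloor\asymp K/B$. For a set $A$ of $\ell$ indices, put $f_A=\ell^{-1}\sum_{k\in A}e_k$. Then $\mu(f_A)=1$ and $f_A\le CB$. The coefficients of $q(\cdot,y)$ with respect to the $e_k$ sum to one and lie in $[0,1/\ell]$, so $q(\cdot,y)$ is a convex combination of the $f_A$. The same is true of each column function $f_l=\sum_kw_{kl}\psi_k$.

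Now $t^i_w(y)=\sum_l\psi_l(y)\mu_i(f_l)$, and $M\nu_i(\psi_l)\le CL^2(1+M/K)$ by (6). Convexity gives

$$\frac1N\sum_{i,j}\chi\big(t^i_w(y^i_j)-1\big)\le\frac{CL^2(K+M)}N\,\max_A\sum_i\chi(\mu_i(f_A)-1).\tag{19}$$

By Bernstein's inequality and superadditivity of $u\mapsto u^2/(1+u)$, for $s\ge0$,

$$\mathbb P\big(\chi(\mu_i(f_A)-1)>s\big)\le2e^{-cM\delta^2/B}\,e^{-cMs/B}.$$

Since $M\delta^2/B=L^{12}$, it follows that $\mathbb E\exp\big(c'M\chi(\mu_i(f_A)-1)/B\big)\le1+1/N$. Use independence of the batches and a union bound over the at most $K^\ell$ sets $A$. With probability tending to one, the maximum in (19) is at most $C\ell LB/M\le CLK/M$. By (2), the right side of (19) is then at most $CbL^{-97}$. This proves part ii). ∎
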